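\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\QED}{\hfill$\square$}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{How many values does an excluded covariate need?\\ Minimax rates for the Archimedean competing risks model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exclusion restriction can identify the Archimedean competing risks model even if the excluded covariate is discrete. We determine what discreteness costs in estimation. The covariate takes $K$ equally spaced and equally likely values, raises the hazard of one risk and is excluded from the other. The marginals and the generator are nonparametric with smoothness $\beta\geq3$, and the generator has a non-zero slope at one. We show that the minimax rate for a marginal survival probability of the unaffected risk, and for a diagonal value of the copula within the range of follow-up, is
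\[
n^{-1/2}+K^{-1}(nK)^{-\beta/(2\beta+1)}.
\]
Uniform root-$n$ estimation is therefore impossible for every fixed $K$. It becomes possible exactly when $K$ is at least of order $n^{1/(6\beta+2)}$. Two binary covariates, one excluded from each risk, give no better minimax rate than one.
\end{abstract}

\section{Introduction}

The time and cause of the first failure determine neither the marginal distributions of competing risks nor their dependence (Cox, 1962; Tsiatis, 1975). The classical remedies are to assume the copula (Zheng and Klein, 1995; Rivest and Wells, 2001) or the form of the covariate effects (Heckman and Honor\'e, 1989). Hiabu, Lo and Wilke (2023) use exclusion restrictions instead. With one continuous covariate for each risk, they identify the parameter of an Archimedean copula under nonparametric marginals and give a consistent kernel estimator. Its performance in their simulations requires very large samples, and they ask for more precise methods.

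Their identifying assumptions have since been weakened. Akhmedov (2026) allows both covariates to be categorical and keeps the parametric family. Tedesco (2026) removes the family and one of the covariates. He shows that a single binary covariate identifies the whole generator $\phi$ if $\phi'(1)\neq0$, which for frailty models is the finite mean condition of Elbers and Ridder (1982). For categorical covariates he proves consistency of a sieve estimator, and asymptotic normality if the generator lies in a fixed finite-dimensional family. As far as identifiability is concerned, two covariate values are then as good as a continuum. We know of no lower bound or rate of convergence for this model with a nonparametric generator.

This paper shows that the two cases differ in estimation, and by how much. We consider a covariate that is uniformly distributed on $K$ equally spaced values, where $K$ may depend on the sample size $n$ and $K=\infty$ denotes a continuous covariate. The targets are a marginal survival probability and a value of the copula. For models of smoothness $\beta\geq3$ with $\phi'(1)\neq0$, we prove that the minimax risk has the order
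\begin{equation}\label{rate}
r_{n,K}=n^{-1/2}+K^{-1}(nK)^{-\beta/(2\beta+1)},
\end{equation}
with constants that depend on neither $n$ nor $K$. With a continuous covariate, one can thus drop the parametric family and one exclusion restriction of Hiabu et al.\ (2023) and still estimate at the parametric rate. The covariate can be thinned to the order of $n^{1/(6\beta+2)}$ values, and no further.

For fixed $K$ we obtain the exact rate $n^{-\beta/(2\beta+1)}$ for every integer $\beta\geq1$. It is $n^{-1/3}$ for $\beta=1$, where the cross-ratio of the copula is only known to be bounded. The rate is the same for two binary covariates that satisfy both exclusion restrictions. These lower bounds arise at independent exponential risks. For a single binary covariate, finite follow-up and $\beta\geq2$, we show that the bound for the marginal holds near any smooth model with a positive cross-ratio, apart from an explicit coincidence.

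The reason is that the data compare the generator only at survival levels which different groups reach at the same time. An oscillation of the generator whose period matches the gap between the groups cancels from every comparison. Ridder (1990) and Tedesco (2026) use such log-periodic oscillations to show non-identifiability when the finite mean condition is dropped. We switch the oscillation off near $\phi(1)$. The model is then identifiable, but only the very shortest durations reveal the change. A related loss of information in mixed proportional hazards models was found by Hahn (1994) and Ishwaran (1996). The main step towards the matching upper bound is an inequality which shows that no perturbation is harder to detect than these oscillations, uniformly in $K$.

Section \ref{S:model} sets out the model. Section \ref{S:lower} derives the lower bounds, and Section \ref{S:est} constructs an estimator that attains them. Two lemmas are proved in the Appendix.

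\section{The model}\label{S:model}

Let $T_1,T_2$ be latent durations, $T=\min\{T_1,T_2\}$ and $\Delta$ the index of the minimum. We observe $n$ independent copies of $(T,\Delta,Z)$. The covariate $Z$ has the distribution $Q=Q_K$, which is uniform on $\{0,1/(K-1),\ldots,1\}$ for $2\leq K<\infty$ and uniform on $[0,1]$ for $K=\infty$. We put $r_{n,\infty}=n^{-1/2}$. The latent durations satisfy
\[
\Pr(T_1>t_1,T_2>t_2\mid z)=C(S_1(t_1;z),S_2(t_2)),\qquad C(s_1,s_2)=\phi^{-1}(\phi(s_1)+\phi(s_2)).
\]
Write $S_j=\exp(-H_j)$, with continuous positive hazards $h_j=\partial_tH_j$. The overall survival function is $\pi(t;z)=\exp(-\Lambda(t;z))$, with hazard $\lambda=\partial_t\Lambda$.

Fix an integer $\beta\geq1$, times $0<t_0<\bar t$, a point $s_0\in(0,1)$ and a constant $M>1$. The target $\psi$ is either $S_2(t_0)$ or $C(s_0,s_0)$. For $s_0=1/2$, the latter is equivalent to Blomqvist's measure of dependence.

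\begin{assumption}[Exclusion restriction]\label{A1}
The marginal $S_2$ does not depend on $z$. On $[0,\bar t]\times[0,1]$, the partial derivatives of $h_1$ and $h_2$ of orders $0,\ldots,\beta$ are continuous and bounded by $M$ in absolute value, and $h_1$, $h_2$ and $\partial_zh_1$ are at least $1/M$.
\end{assumption}

\begin{assumption}[Archimedean copula]\label{A2}
The generator satisfies $\phi(1)=0$ and $\phi(0+)=\infty$, and is scaled so that $\phi'(1)=-1$. The function $v(x)=\log(-\phi'(e^{-x}))$ is $\beta$ times continuously differentiable on $[0,\infty)$, with $v'\geq0$ and $|v^{(j)}|\leq M$ for $1\leq j\leq\beta$.
\end{assumption}

\begin{assumption}[Follow-up]\label{A3}
(i) $\pi(\bar t;1)\geq1/M$. (ii) If the target is $C(s_0,s_0)$, then $\pi(t_0;1)\leq C(s_0,s_0)$.
\end{assumption}

The function $v'$ is the cross-ratio of Oakes (1989), and $v'\geq0$ is equivalent to convexity of $\phi$. Assumption \ref{A2} covers independence, the Frank copulas and the Clayton copulas with positive dependence. It excludes the Gumbel and Joe copulas, which have $\phi'(1)=0$. Assumption \ref{A3}(ii) places the target among the survival levels reached by time $t_0$.

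Let $\mathcal P$ be the class of models that satisfy Assumptions \ref{A1}--\ref{A3}. The minimax risk is
\[
R_{n,K}=\inf_{\hat\psi}\sup_{P\in\mathcal P}E_P|\hat\psi-\psi(P)|.
\]
Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\beta,M,t_0,\bar t,s_0)$.

It is convenient to work with $W(x)=\phi(e^{-x})=\int_0^xe^{v(y)-y}\,dy$, for which
\begin{equation}\label{add}
W(\Lambda(t;z))=W(H_1(t;z))+W(H_2(t)).
\end{equation}
Let $f(t;z)$ be the sub-density of failures from risk 2, and let $a(t)=\partial_tW(H_2(t))$. Differentiating the copula gives $f=-a/\phi'(\pi)$, as in Rivest and Wells (2001). Hence
\begin{equation}\label{key}
\log f(t;z)+v(\Lambda(t;z))=\log a(t).
\end{equation}
That the right-hand side is free of $z$ is the identifying restriction of Tedesco (2026).

On $[0,\bar t]\times[0,1]$ we have $H_j\leq\Lambda\leq\log M$, and $W'\asymp1$ on $[0,\log M]$. Differentiating \eqref{add} therefore shows that, on this rectangle,
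\begin{equation}\label{reg}
\lambda,\ \pi,\ f,\ a\asymp1,\qquad \partial_z\Lambda\asymp t,
\end{equation}
and that the partial derivatives of $\lambda,\pi,f,a$ up to order $\beta$ are $O(1)$.

\section{Lower bounds under an exclusion restriction}\label{S:lower}

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If the laws of one observation under $P_0$ and $P_1$ satisfy $n\chi^2(P_1,P_0)\leq c$, then every estimator obeys
\begin{equation}\label{lecam}
\max_{i=0,1}E_{P_i}|\hat\psi-\psi(P_i)|\geq \tfrac18e^{-c}\,|\psi(P_1)-\psi(P_0)|.
\end{equation}

Put $x_0=-\log s_0$, $L=2x_0/t_0$ and $\delta_0=\min\{1,x_0/2\}$. Fix a smooth function $\nu$ with values in $[0,1]$ that is zero on $[0,1]$ and one on $[2,\infty)$. For $\epsilon\geq0$, $\omega\geq1$, $0<\delta\leq\delta_0$ and a phase $\vartheta$, define
\[
F(x)=x\{1+\epsilon\,\nu(x/\delta)\sin(\omega\log x+\vartheta)\}.
\]
For $\frac23\log2\leq b\leq\log2$, let $P_\epsilon$ be the model with $W=F$ and
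\begin{equation}\label{alt}
F(H_1(t;z))=(e^{bz}-\tfrac12)F(Lt),\qquad F(H_2(t))=\tfrac12F(Lt).
\end{equation}
Under $P_0$ the risks are independent and exponential, and the overall hazard is $Le^{bz}$.

The derivative of order $j+1$ of $F(x)-x$ is $O(\epsilon\omega(\omega/\delta)^j)$ on $[0,\infty)$, for $0\leq j\leq\beta$. Suppose that
\begin{equation}\label{small}
\epsilon\omega(\omega/\delta)^\beta\leq c_0
\end{equation}
for a small constant $c_0$. Then $v(x)-x=\log F'(x)$ vanishes at zero, and it is $O(c_0)$ together with its first $\beta$ derivatives. On $[0,\bar t]\times[0,1]$, the marginal hazards and their derivatives up to order $\beta$ are within $O(c_0)$ of those under $P_0$. Moreover, $P_0$ has $\pi(t_0;1)=s_0^{2e^b}$, which stays below $C(s_0,s_0)=s_0^2$ by a fixed margin. We can thus fix $c_0$ and $M_0$, depending only on $(\beta,t_0,\bar t,s_0)$, such that \eqref{small} implies $P_\epsilon\in\mathcal P$ for $M\geq M_0$.

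\begin{theorem}\label{T1}
Let $\beta\geq1$ and $M\geq M_0$. For both targets, all $n\geq1$ and all $2\leq K\leq\infty$,
\[
R_{n,K}\gtrsim r_{n,K}.
\]
\end{theorem}

\paragraph{Proof of Theorem \ref{T1}:}
We take $\omega\log2$ to be an odd multiple of $\pi$ (here and in other frequencies, $\pi$ is the number) and choose $\vartheta$ with $\sin(\omega\log x_0+\vartheta)=1$. Then $F(x_0)=x_0(1+\epsilon)$ and $F(2x_0)=2x_0(1-\epsilon)$. Under $P_\epsilon$,
\begin{equation}\label{sep}
\begin{aligned}
F(H_2(t_0))-F(x_0)&=\tfrac12F(2x_0)-F(x_0)=-2\epsilon x_0,\\
F(-\log C(s_0,s_0))-F(2x_0)&=2F(x_0)-F(2x_0)=4\epsilon x_0.
\end{aligned}
\end{equation}
Under $P_0$ we have $H_2(t_0)=x_0$ and $-\log C(s_0,s_0)=2x_0$. Since $F'\asymp1$, both targets satisfy $|\psi(P_\epsilon)-\psi(P_0)|\asymp\epsilon$.

We next compare the observable laws. By \eqref{add} and \eqref{alt},
\[
F(\Lambda(t;z))=e^{bz}F(Lt),\qquad \lambda(t;z)=Le^{bz}\frac{F'(Lt)}{F'(\Lambda(t;z))},
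\]
and $\Pr(\Delta=2\mid T,Z)=e^{-bZ}/2$ for every $\epsilon$. The likelihood ratio of $P_\epsilon$ to $P_0$ at $T=t$ is therefore
\begin{equation}\label{lr}
\exp\{O(\epsilon\omega+\epsilon t)\}.
\end{equation}

First take $\omega=\pi/\log2$, $b=\log2$, $\delta=\delta_0$ and $\epsilon$ a small multiple of $n^{-1/2}$. As $T$ has exponential tails, \eqref{lr} gives $\chi^2(P_\epsilon,P_0)\lesssim\epsilon^2$. By \eqref{lecam}, $R_{n,K}\gtrsim n^{-1/2}$ for every $K$.

The second term in \eqref{rate} exceeds the first only if $K\leq n^{1/(6\beta+2)}$. In that case take
\[
\omega=\frac{(2K-1)\pi}{\log2},\quad b=\frac{2K-2}{2K-1}\log2,\quad
\delta=\delta_0\Big(\frac{K^{2\beta}}n\Big)^{1/(2\beta+1)},\quad
\epsilon=\frac{c_0}\omega\Big(\frac\delta\omega\Big)^\beta.
\]
Then $\delta\leq\delta_0$, condition \eqref{small} holds, and $\epsilon\asymp K^{-1}(nK)^{-\beta/(2\beta+1)}$. At each support point $z$ of $Q_K$, the number $\omega bz=2\pi(K-1)z$ is a multiple of $2\pi$. Consequently
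\[
F(e^{bz}x)=e^{bz}F(x)\qquad\text{for }x\geq2\delta.
\]
It follows that $\Lambda(t;z)=Le^{bz}t$ for $t\geq2\delta/L$, so the likelihood ratio is exactly one there. The remaining durations have probability $O(\delta)$. By \eqref{lr},
\[
n\chi^2(P_\epsilon,P_0)\lesssim n\epsilon^2\omega^2\delta\lesssim n\delta^{2\beta+1}K^{-2\beta}\lesssim1,
\]
and \eqref{lecam} completes the proof. \QED

\medskip
The proof uses a log-linear overall hazard so that one oscillation fits all groups. With two groups no special form is needed.

\begin{theorem}\label{T2}
Let $K=2$, $\beta\geq2$ and $\psi=S_2(t_0)$, and suppose that follow-up ends at $\bar t$. Let $P$ satisfy Assumptions \ref{A1}--\ref{A3} with a constant smaller than $M$, and let $v'>0$. Define $\gamma$ by $\gamma(\Lambda(t;1))=\Lambda(t;0)$, and suppose that $H_2(t_0)$ is not one of the iterates $\gamma^j(\Lambda(t_0;0))$, $j\geq1$.

Then there are $c>0$ and models $P_n\in\mathcal P$ with the following properties. Their cross-ratios, and their marginal hazards on $[0,\bar t]$, converge uniformly to those of $P$. For large $n$, every estimator has risk at least $cn^{-\beta/(2\beta+1)}$ at $P$ or at $P_n$.
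\end{theorem}

\paragraph{Proof of Theorem \ref{T2}:}
Constants may depend on $P$. The map $\gamma$ is of class $C^{\beta+1}$ on $[0,Y]$, where $Y=\Lambda(\bar t;1)$. It has $\gamma'>0$, $\mu=\gamma'(0)<1$ and $\gamma(x)<x$ for $x>0$. By Sternberg (1957), a $C^{\beta+1}$ map of the line whose derivative at a fixed point lies in $(0,1)$ is locally $C^\beta$ conjugate to its linear part. So there is a $C^\beta$ function $\kappa$ near zero with $\kappa(0)=0$, $\kappa'>0$ and $\kappa\circ\gamma=\mu\kappa$. The last equation extends $\kappa$ to $[0,Y]$.

Let $p_0$ be smooth with period $-\log\mu$, and put $p=p_0(\log\kappa)$. Then $p\circ\gamma=p$ and $|p^{(j)}(x)|\lesssim x^{-j}$ for $j\leq\beta$. Extend $p$ to a $C^\beta$ function that vanishes beyond $Y+1$. With $\delta=n^{-1/(2\beta+1)}$ and $\eta=c_1\delta^\beta$, define
\[
v_n(x)=v(x)+\eta\,\nu(x/\delta)p(x),\qquad a_n(t)=f(t;0)e^{v_n(\Lambda(t;0))}.
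\]
Let $W_n$ correspond to $v_n$, and define the marginals of $P_n$ for $t\leq\bar t$ by
\[
W_n(H_{2,n}(t))=\int_0^ta_n,\qquad W_n(H_{1,n}(t;z))=W_n(\Lambda(t;z))-\int_0^ta_n.
\]
Keep their hazards constant after $\bar t$. The difference $v_n-v$ is $O(c_1)$ in $C^\beta$ and tends to zero in $C^1$. The marginal hazards depend continuously on $v_n$ in each of these norms. Hence $P_n\in\mathcal P$ for small $c_1$, and the stated convergence holds.

The models $P_n$ and $P$ share $\Lambda$ and $f(\cdot\,;0)$ up to time $\bar t$. By \eqref{key} and $p\circ\gamma=p$, they also share $f(t;1)$ once $\Lambda(t;0)\geq2\delta$. Before that time, the conditional probabilities of the two causes are bounded away from zero and change by $O(\eta)$. Thus $n\chi^2(P_n,P)\lesssim n\eta^2\delta\lesssim1$.

With $y=H_2(t_0)$, expanding the exponentials in $a_n$ and $W_n$ gives
\[
W_n(H_{2,n}(t_0))-W_n(y)=\eta\Big\{\int_0^{t_0}a(t)p(\Lambda(t;0))\,dt-\int_0^yW'(x)p(x)\,dx\Big\}+o(\eta).
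\]
Substitute $x=\Lambda(t;0)$ in the first integral and then $s=\log\kappa(x)$ in both. The term in braces becomes $\int p_0(s)m_0(s)\,ds$. The function $m_0$ vanishes for large $s$, decays exponentially at $-\infty$ and is continuous except for two non-zero jumps, at $\log\kappa(y)$ and $\log\kappa(\Lambda(t_0;0))$. By assumption these points are not congruent modulo $\log\mu$. The periodic function $\sum_{j\in\mathbb Z}m_0(s+j\log\mu)$ therefore has a jump and is not zero almost everywhere. We can thus choose $p_0$ so that the term in braces is non-zero. Then $|\psi(P_n)-\psi(P)|\asymp\eta$, and \eqref{lecam} applies. \QED

\medskip
The following examples apply the construction to the two exclusion restrictions of Hiabu et al.\ (2023) and to their measure of dependence.

\begin{example}[Two binary covariates]\label{E1}\rm
Let $(Z_1,Z_2)$ be uniform on $\{0,1\}^2$, and let $S_j$ depend on $z_j$ only. Consider the models that belong to $\mathcal P$ given either value of $z_2$ and satisfy $h_2(t;1)-h_2(t;0)\geq1/M$ on $[0,\bar t]$. Both covariates are then relevant. For large $M$, the minimax risk for $S_2(t_0;0)$ and for $C(s_0,s_0)$ is still at least of order $n^{-\beta/(2\beta+1)}$.

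To see this, let $q=(1+\sqrt5)/2$ and replace \eqref{alt} by
\[
F(H_j(t;z_j))=(\tfrac12+qz_j)F(Lt),\qquad j=1,2.
\]
Membership of the class follows as before. In the four cells, the two coefficients add up to $1$, $1+q=q^2$ or $1+2q=q^3$. For $\omega=2\pi/\log q$, the likelihood ratio is thus one for $t\geq2\delta/L$ in every cell. As $2$ is not an integer power of $q$, we can choose $\vartheta$ so that $|2F(x_0)-F(2x_0)|\asymp\epsilon$. The first equality in each line of \eqref{sep} then separates the targets by order $\epsilon$. Taking $\delta=\delta_0n^{-1/(2\beta+1)}$ and $\epsilon$ a small multiple of $\delta^\beta$ gives the claim.
\end{example}

\begin{example}[Kendall's $\tau$]\rm
Under $P_\epsilon$ we have $\tau=1-4\int_0^\infty e^{-2x}F(x)/F'(x)\,dx$. For fixed $\omega$ and $x\geq2\delta$,
\[
F(x)/F'(x)=x-\epsilon\omega x\cos(\omega\log x+\vartheta)+O(\epsilon^2x),
\]
while $F(x)/F'(x)=x+O(\epsilon\delta)$ for smaller $x$. Hence
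\[
\tau=4\epsilon\omega\,\mathrm{Re}\{e^{i\vartheta}2^{-2-i\omega}\Gamma(2+i\omega)\}+O(\epsilon^2+\epsilon\delta^2).
\]
The gamma function has no zeros, so a suitable phase gives $|\tau|\asymp\epsilon$ as $\epsilon,\delta\to0$. The bounds on $\chi^2$ hold for every phase. For each fixed $K<\infty$, and in Example \ref{E1}, Kendall's $\tau$ therefore cannot be estimated uniformly faster than $n^{-\beta/(2\beta+1)}$, even with unlimited follow-up. The constant in this bound decreases quickly with $K$, and we claim no upper bound for $\tau$.
\end{example}

\section{Estimation}\label{S:est}

We correct a preliminary fit by one linear step on an independent half of the sample, as in Schick (1986). The error of the preliminary fit involves a linear functional of the unknown $v$. By \eqref{key}, the data only give access to contrasts of $v(\Lambda(t;z))$ between values of $z$. The following lemma approximates the functional by such contrasts. Write
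\[
\langle g_1,g_2\rangle=\int\!\!\int_0^{\bar t}g_1(t,z)g_2(t,z)\,dt\,dQ(z),\qquad \|g\|^2=\langle g,g\rangle.
\]

\begin{lemma}\label{L1}
Let $\beta\geq3$, and let $\Lambda$ belong to a model in $\mathcal P$. Let $m$ vanish outside $[0,\Lambda(t_0;1)]$, with $\int m=0$ and with supremum norm and total variation $O(1)$. For all $n$ and $K$, there is a function $w(t,z)$ such that $\int w(t,z)\,dQ(z)=0$ for almost every $t$,
\[
\|w\|\lesssim\sqrt n\,r_{n,K},\qquad\text{and}\qquad
\Big|\int um-\langle w,u\circ\Lambda\rangle\Big|\lesssim r_{n,K}\sup|u^{(\beta)}|
\]
for every $u\in C^\beta[0,\Lambda(\bar t;1)]$.
\end{lemma}

For the preliminary fit, let $d(P,P')$ be the supremum of the differences between the probabilities of the events $\{T\in I,Z\in J,\Delta=j\}$, over intervals $I\subset[0,\bar t]$, $J\subset[0,1]$ and $j=1,2$. The sub-densities are uniformly bounded and Lipschitz, so $\mathcal P$ has a finite $n^{-1/2}$-net for $d$. Let $\tilde P$ be a member of the net closest to the empirical law $\mathbb P$ of the first $\lfloor n/2\rfloor$ observations. A tilde marks the quantities of this model. The events above form a Vapnik--Chervonenkis class, so $Ed(P,\mathbb P)\lesssim n^{-1/2}$ (van der Vaart and Wellner, 1996, Section 2.14). The error $\rho=d(P,\tilde P)$ is at most $2d(P,\mathbb P)+n^{-1/2}$, whence
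\begin{equation}\label{vc}
E\rho\lesssim n^{-1/2}.
\end{equation}

\begin{lemma}\label{L2}
Let $\beta\geq3$. For $t\leq\bar t$ and $z$ in the support of $Q$,
\[
|f-\tilde f|\lesssim\rho^{3/5},\qquad|\pi-\tilde\pi|\lesssim\rho^{3/4},\qquad|\log(a/\tilde a)|\lesssim\rho^{1/2}.
\]
On $[0,\tilde\Lambda(\bar t;1)]$ we have $|v-\tilde v|\lesssim\rho^{1/2}$ and $|v'-\tilde v'|\lesssim\rho^{1/4}$.
\end{lemma}

Put $\tilde y=-\log\tilde\psi$, so that $\tilde y\leq\tilde\Lambda(t_0;1)$ for either target. Let $\tilde t(x,z)$ solve $\tilde\Lambda(t;z)=x$. For $\psi=S_2(t_0)$, define $w_0(t,z)=\tilde a(t)\one\{t\leq t_0\}$ and
\[
m(x)=\int\one\{x\leq\tilde\Lambda(t_0;z)\}\frac{\tilde a(\tilde t(x,z))}{\tilde\lambda(\tilde t(x,z);z)}\,dQ(z)-\tilde W'(x)\one\{x\leq\tilde y\}.
\]
For $\psi=C(s_0,s_0)$, define $w_0=0$ and
\[
m(x)=\tilde W'(x)\big(2\cdot\one\{x\leq x_0\}-\one\{x\leq\tilde y\}\big).
\]
The integral of $m$ over $x\geq0$ is $\int_0^{t_0}\tilde a-\tilde W(\tilde y)=0$ in the first case and $2\tilde W(x_0)-\tilde W(\tilde y)=0$ in the second. By \eqref{reg} and the derivative bounds, $m$ meets the conditions of Lemma \ref{L1} for $\tilde\Lambda$. Let $w$ be the resulting function, put $g=w_0-w$, and define
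\[
\xi(T,\Delta,Z)=\one\{T\leq\bar t,\Delta=2\}\frac{g(T,Z)}{\tilde f(T;Z)}
-\int_0^{\min\{T,\bar t\}}\frac{g(t,Z)\,\tilde v'(\tilde\Lambda(t;Z))}{\tilde\pi(t;Z)}\,dt.
\]
With $\bar\xi$ the average of $\xi$ over the second half of the sample, the estimator is
\begin{equation}\label{est}
\hat\psi=\tilde\psi+\frac{\bar\xi-E_{\tilde P}\xi}{\tilde\phi'(\tilde\psi)}.
\end{equation}
It is measurable because $\tilde P$ takes finitely many values, and it uses no follow-up beyond $\bar t$. It requires knowledge of $\beta$ and $M$. Its purpose is to establish the rate, and we have not studied its numerical performance.

\begin{theorem}\label{T3}
Let $\beta\geq3$. For both targets, all $n\geq2$ and all $2\leq K\leq\infty$,
\[
\sup_{P\in\mathcal P}E_P|\hat\psi-\psi|\lesssim r_{n,K}.
\]
Hence $R_{n,K}\asymp r_{n,K}$ for $M\geq M_0$. In that case, $R_{n,K_n}=O(n^{-1/2})$ along a sequence $K_n$ if and only if $\liminf K_n\,n^{-1/(6\beta+2)}>0$.
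\end{theorem}

\paragraph{Proof of Theorem \ref{T3}:}
Condition on the first half of the sample. Write $r=r_{n,K}$, $u=v-\tilde v$ and
\[
\ell=\frac{f-\tilde f}{\tilde f}-\tilde v'(\tilde\Lambda)\frac{\pi-\tilde\pi}{\tilde\pi}.
\]
By Lemma \ref{L2}, $\log(f/\tilde f)=(f-\tilde f)/\tilde f+O(\rho)$ and
\[
v(\Lambda)-v(\tilde\Lambda)=v'(\tilde\Lambda)(\Lambda-\tilde\Lambda)+O(\rho^{3/2})
=-\tilde v'(\tilde\Lambda)\frac{\pi-\tilde\pi}{\tilde\pi}+O(\rho).
\]
Subtracting \eqref{key} for $\tilde P$ from \eqref{key} for $P$ thus gives, uniformly on the design,
\begin{equation}\label{lin}
\log(a/\tilde a)(t)=\ell(t,z)+u(\tilde\Lambda(t;z))+O(\rho).
\end{equation}
The left-hand side does not depend on $z$, so it is orthogonal to $w$. Since $|u^{(\beta)}|\leq2M$, Lemma \ref{L1} yields
\begin{equation}\label{contrast}
\int um=-\langle w,\ell\rangle+O\big(r(1+\sqrt n\rho)\big).
\end{equation}

We now expand the target. Let $y=-\log\psi$. As $u=O(\rho^{1/2})$,
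\[
W(x)-\tilde W(x)=\int_0^x\tilde W'u+O(\rho)\qquad\text{for }x\leq\tilde y.
\]
For the marginal, \eqref{lin} gives
\[
W(y)-\tilde W(\tilde y)=\int_0^{t_0}\tilde a\log(a/\tilde a)+O(\rho)=\langle w_0,\ell+u\circ\tilde\Lambda\rangle+O(\rho).
\]
For the copula, $W(y)-\tilde W(\tilde y)=2\{W(x_0)-\tilde W(x_0)\}$, and $x_0\leq\tilde y$. In both cases the definition of $m$ shows that
\begin{equation}\label{target}
W(y)-W(\tilde y)=\langle w_0,\ell\rangle+\int um+O(\rho).
\end{equation}
The right-hand side is $O(\rho^{1/2})$. As $y,\tilde y\in[0,\log M]$, the same holds for $y-\tilde y$. Using $W'(\tilde y)=\tilde W'(\tilde y)+O(\rho^{1/2})$, we find that the left-hand side equals $\tilde\phi'(\tilde\psi)(\psi-\tilde\psi)+O(\rho)$. Together with \eqref{contrast},
\[
\tilde\phi'(\tilde\psi)(\psi-\tilde\psi)=\langle g,\ell\rangle+O\big(r(1+\sqrt n\rho)\big).
\]

By the definition of $\xi$, we have $E_P\xi-E_{\tilde P}\xi=\langle g,\ell\rangle$. By \eqref{reg} and the Cauchy--Schwarz inequality, $E_P\xi^2\lesssim\|g\|^2\lesssim nr^2$. Also $|\tilde\phi'|\geq1$. The estimator \eqref{est} therefore has conditional bias $O(r(1+\sqrt n\rho))$ and conditional standard deviation $O(r)$. The risk bound follows from \eqref{vc}. The remaining claims follow from Theorem \ref{T1} and a comparison of the two terms in \eqref{rate}. \QED

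\medskip
For a fixed number of covariate values, less smoothness is sufficient.

\begin{corollary}\label{C1}
Let $\beta\geq1$ and let $M$ be sufficiently large. For every fixed $K<\infty$ and both targets, $R_{n,K}\asymp n^{-\beta/(2\beta+1)}$, with constants that may depend on $K$. The minimax risk in Example \ref{E1} has the same order.
\end{corollary}

\paragraph{Proof of Corollary \ref{C1}:}
Only the upper bounds remain, and constants may now depend on $K$. Lemma \ref{L1} then holds for all $\beta\geq1$, as noted at the end of its proof. Each covariate value has probability $1/K$, so $|\pi-\tilde\pi|\lesssim\rho$. Likewise, the Lipschitz function $f-\tilde f$ has integral $O(\rho)$ over every time interval, so $|f-\tilde f|\lesssim\rho^{1/2}$. Because $v'$ and $\tilde v'$ are bounded, these two bounds already give \eqref{lin} and \eqref{contrast}.

The iteration in the proof of Lemma \ref{L2} shows that $u$ and $\log(a/\tilde a)$ are $O(\rho^{1/2}\log(e/\rho))$. The remainders in the expansion of the target become $O(\rho\log^2(e/\rho))=O(\rho^{2\beta/(2\beta+1)})$. They are not multiplied by $\|w\|$, and their expectation is $O(n^{-\beta/(2\beta+1)})$ by \eqref{vc} and Jensen's inequality. The rest of the proof of Theorem \ref{T3} is unchanged.

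In Example \ref{E1}, apply the estimator, truncated to $[0,1]$, to the observations with $Z_2=0$. There are at least $n/4$ of them, except with exponentially small probability. \QED

\begin{thebibliography}{99}
\bibitem{Ak} Akhmedov, I. (2026) Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.
\bibitem{Co} Cox, D.R. (1962) \emph{Renewal Theory}. Methuen, London.
\bibitem{Do} Donoho, D.L. (1994) Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.
\bibitem{ER} Elbers, C. and Ridder, G. (1982) True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 49, 403--409.
\bibitem{Ha} Hahn, J. (1994) The efficiency bound of the mixed proportional hazard model. \emph{Review of Economic Studies}, 61, 607--629.
\bibitem{HH} Heckman, J.J. and Honor\'e, B.E. (1989) The identifiability of the competing risks model. \emph{Biometrika}, 76, 325--330.
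\bibitem{HLW} Hiabu, M., Lo, S.M.S. and Wilke, R.A. (2023) Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.
\bibitem{Is} Ishwaran, H. (1996) Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Annals of Statistics}, 24, 1572--1585.
\bibitem{KN} Kuipers, L. and Niederreiter, H. (1974) \emph{Uniform Distribution of Sequences}. Wiley, New York.
\bibitem{Oa} Oakes, D. (1989) Bivariate survival models induced by frailties. \emph{Journal of the American Statistical Association}, 84, 487--493.
\bibitem{Ri} Ridder, G. (1990) The non-parametric identification of generalized accelerated failure-time models. \emph{Review of Economic Studies}, 57, 167--181.
\bibitem{RW} Rivest, L.-P. and Wells, M.T. (2001) A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{Journal of Multivariate Analysis}, 79, 138--155.
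\bibitem{Sc} Schick, A. (1986) On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics}, 14, 1139--1151.
\bibitem{St} Sternberg, S. (1957) Local $C^n$ transformations of the real line. \emph{Duke Mathematical Journal}, 24, 97--102.
\bibitem{Te} Tedesco, L. (2026) Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
\bibitem{Ts} Tsiatis, A. (1975) A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences}, 72, 20--22.
\bibitem{Ty} Tsybakov, A.B. (2009) \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996) \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\bibitem{ZK} Zheng, M. and Klein, J.P. (1995) Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika}, 82, 127--138.
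\end{thebibliography}

\section*{Appendix}

\paragraph{Proof of Lemma \ref{L1}:}
For $u\in C^\beta[0,\Lambda(\bar t;1)]$, write $B=\sup|u^{(\beta)}|$ and
\[
\bar u(t)=\int u(\Lambda(t;z))\,dQ(z),\qquad Du(t,z)=u(\Lambda(t;z))-\bar u(t).
\]
Fix $0<\delta\leq\bar t$ and put $A=\delta^{-1/2}\|Du\|+(\delta/K)^\beta B$. We will prove
\begin{equation}\label{stab}
\Big|\int um\Big|\lesssim\|Du\|+A/K,
\end{equation}
where $1/\infty=0$. Steps 1--3 concern $K<\infty$ and show that $u$ is within $O(A)$ of a constant in $L^1$. Step 4 gains the factor $1/K$, and Step 5 constructs $w$. By \eqref{reg}, there is a constant $R\geq2$ with $1/R\leq\lambda\leq R$ and $t/R\leq\partial_z\Lambda\leq Rt$.

\medskip\noindent\emph{Step 1: a contraction.}
Let $X=\Lambda(t_0;1)$. Choose a constant $0<c_2\leq1/3$ such that $\Lambda(\bar t;z)\geq X$ for $z\geq1-c_2$. Both $[0,1/3]$ and $[1-c_2,1]$ have $Q$-mass bounded below uniformly in $K$. They therefore contain support points $z'$ and $z''$, respectively, at which $\int(Du)^2dt\lesssim\|Du\|^2$.

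Put $Y=\Lambda(\bar t;z'')$ and define $\gamma$ on $[0,Y]$ by $\gamma(\Lambda(t;z''))=\Lambda(t;z')$. Then $\zeta=u-u\circ\gamma$ satisfies
\begin{equation}\label{zeta}
\int_0^Y\zeta^2\lesssim\|Du\|^2.
\end{equation}
We have $R^{-2}x\leq\gamma(x)\leq\alpha x$ for a constant $\alpha<1$, and $\log\gamma'$ has Lipschitz constant $O(1)$.

The intervals $I_j=[\gamma^{j+1}(Y),\gamma^j(Y)]$, $j\geq0$, cover $(0,Y]$. Their lengths satisfy $|I_j|\asymp\gamma^j(Y)$ and decay geometrically. The oscillation of $\log(\gamma^i)'$ on $I_j$ is $O(\sum_k|I_k|)=O(1)$. Hence $(\gamma^i)'\asymp|I_{j+i}|/|I_j|$ on $I_j$, uniformly in $i$ and $j$. If $\|\cdot\|_j$ denotes the root mean square over $I_j$, it follows that
\begin{equation}\label{dist}
\|h\circ\gamma^i\|_j\asymp\|h\|_{j+i}
\end{equation}
for every square integrable $h$. Let $j_0$ be the first index with $\gamma^{j_0}(Y)\leq\delta/(2R)$. Since $Y\geq\delta/R$, we have $I_{j_0}\subset[\delta/(2R^5),\delta/(2R)]$ and $|I_{j_0}|\asymp\delta$.

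\medskip\noindent\emph{Step 2: control at scale $\delta$.}
We show that there is a number $u_*$ with
\begin{equation}\label{origin}
\|u-u_*\|_{j_0}\lesssim A.
\end{equation}

Suppose first that $K\geq\beta$. For given $t$, the $K$ points $\Lambda(t;z)$ divide $J_t=[\Lambda(t;0),\Lambda(t;1)]$ into gaps of length $\asymp t/K$. On each gap, interpolate $u-\bar u(t)$ by a polynomial at $\beta$ consecutive points that include the ends of the gap. The Lagrange basis is $O(1)$ there, and the error is $O((t/K)^\beta B)$. Summing over the gaps gives
\begin{equation}\label{sampling}
\frac1t\int_{J_t}(u(x)-\bar u(t))^2dx\lesssim\int Du(t,z)^2\,dQ(z)+(t/K)^{2\beta}B^2.
\end{equation}
Divide $[\delta/(4R^6),\delta]$ into a fixed, large number of equal intervals. In the $i$th interval choose $t_i$, $i\geq1$, with $\int Du(t_i,z)^2dQ(z)\lesssim\|Du\|^2/\delta$. At these points the right-hand side of \eqref{sampling} is $O(A^2)$.

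The intervals $J_{t_i}$ have lengths $\asymp\delta$, and their ends are Lipschitz in $t_i$. For a fine enough division, consecutive ones overlap in length $\gtrsim\delta$, and together they cover $[\delta/(2R^5),\delta/(2R)]$. Applying \eqref{sampling} on the overlaps gives $|\bar u(t_i)-\bar u(t_{i+1})|\lesssim A$. Thus \eqref{origin} holds with $u_*=\bar u(t_1)$.

In the remaining case $K$ is bounded. By Taylor's theorem, $u=u(0)+p+O(\delta^\beta B)$ on $[0,R\delta]$, where $p$ is a polynomial of degree below $\beta$ with $p(0)=0$. As $z=0$ and $z=1$ have mass $1/K$,
\begin{equation}\label{poly}
\Big(\frac1\delta\int_0^\delta\{p(\Lambda(t;1))-p(\Lambda(t;0))\}^2dt\Big)^{1/2}\lesssim A.
\end{equation}
We claim that the left-hand side is at least a constant times $\sup_{[0,\delta]}|p|$. Rescale to $\delta=1$ and normalise this supremum to one. The functions $l_z(t)=\Lambda(\delta t;z)/\delta$, $z=0,1$, vanish at zero, have difference quotients in $[1/R,R]$ and satisfy $l_1(t)-l_0(t)\geq t/R$. Such pairs form a compact set in the uniform norm, and so do the normalised polynomials.

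If the claim failed, a limit would satisfy $p\circ l_1=p\circ l_0$ on $[0,1]$ with $p$ non-constant. This is impossible, since $p$ is strictly monotone immediately to the right of zero. Hence \eqref{origin} holds with $u_*=u(0)$.

\medskip\noindent\emph{Step 3: control at all scales.}
For $j<k$ we have $u-u\circ\gamma^{k-j}=\sum_{i=0}^{k-j-1}\zeta\circ\gamma^i$ on $I_j$. Use this identity between $I_j$ and $I_{j_0}$, in whichever order applies. By \eqref{zeta}--\eqref{origin} and the geometric decay of the lengths,
\[
\|u-u_*\|_j\lesssim A+\|Du\|\sum_{i=\min\{j,j_0\}}^{\max\{j,j_0\}}|I_i|^{-1/2}\lesssim A+|I_j|^{-1/2}\|Du\|.
\]
Multiply by $|I_j|$ and sum over $j$. Since $\sum_j|I_j|^{1/2}\lesssim1$ and $\|Du\|\lesssim A$, we obtain $\int_0^Y|u-u_*|\lesssim A$. Finally, $Y\geq X$ and $\bar u(t)=u(\Lambda(t;z''))-Du(t,z'')$. Therefore
\begin{equation}\label{global}
\int_0^X|u-u_*|\,dx+\int_0^{\bar t}|\bar u-u_*|\,dt\lesssim A.
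\end{equation}

\medskip\noindent\emph{Step 4: comparison with a continuous covariate.}
Let $t(x,z)$ solve $\Lambda(t;z)=x$, and put $G(x)=\int_0^xm$. Then $|G(x)|\lesssim x$, and $G=0$ on $[X,\infty)$. By \eqref{reg}, there is a constant $c_3>0$ such that, for $0<x\leq X$,
\[
t(x,1)<t<t(x,1)+c_3x\quad\text{implies}\quad t<\bar t\ \text{ and }\ \Lambda(t;0)<x<\Lambda(t;1).
\]
Take a smooth probability density $\sigma$ with compact support in $(0,1)$, and define
\[
k(t,x)=\frac1{c_3x}\,\sigma\Big(\frac{t-t(x,1)}{c_3x}\Big),\qquad N(t,x)=m(x)k(t,x)+G(x)\partial_xk(t,x),
\]
with $N=0$ for $x>X$. Since $k(\cdot,x)$ integrates to one, $\int N(t,x)\,dt=m(x)$. For fixed $t$, the function $N$ is the derivative of the Lipschitz function $Gk$, which vanishes outside the interior of $J_t$. Hence $\int_{J_t}N(t,x)\,dx=0$.

On the support of $k$ we have $t\asymp x$, and the partial derivatives of $k$ of order $j\leq2$ are $O(x^{-1-j})$. Thus $N(t,\cdot)$ has supremum norm and total variation $O(1/t)$. For $N(\cdot,x)$, both are $O(1/x)$. Define
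\[
U(t,z)=\partial_z\Lambda(t;z)\,N(t,\Lambda(t;z)),\qquad V(x,z)=\frac{U(t(x,z),z)}{\lambda(t(x,z);z)},
\]
with $V=0$ if $x>\Lambda(\bar t;z)$. Since $\partial_zt(x,z)=-\partial_z\Lambda/\lambda$, changes of variables give
\[
\int_0^1U(t,z)\,dz=0,\qquad\int_0^1V(x,z)\,dz=m(x).
\]

For fixed $t$, the factor $\partial_z\Lambda$ and its derivative in $z$ are $O(t)$. Along $t=t(x,z)$, the factor $\partial_z\Lambda/\lambda$ and its total derivative in $z$ are $O(x)$. Both $U(t,\cdot)$ and $V(x,\cdot)$ therefore have supremum norm and total variation $O(1)$.

The distribution functions of $Q_K$ and $Q_\infty$ differ by at most $1/K$. By Koksma's inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 5.1), the two integrals of a function differ by at most its total variation divided by $K$. Consequently
\[
\int U(t,z)\,dQ(z)=O(1/K),\qquad\int V(x,z)\,dQ(z)=m(x)+O(1/K).
\]
Now evaluate $\langle U,u\circ\Lambda-u_*\rangle$ in two ways:
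\[
\int_0^X(u-u_*)\Big(\int V\,dQ\Big)dx=\langle U,Du\rangle+\int_0^{\bar t}(\bar u-u_*)\Big(\int U\,dQ\Big)dt.
\]
Together with $\int m=0$ and \eqref{global}, this proves \eqref{stab}. For $K=\infty$ the quadrature errors vanish, so we may take $u_*=0$ and omit Steps 1--3.

\medskip\noindent\emph{Step 5: the weights.}
Take $\delta=\bar t\min\{1,(K^{2\beta}/n)^{1/(2\beta+1)}\}$. If $K^{2\beta}\leq n$, then $K^{-1}(n\delta)^{-1/2}$ and $K^{-1}(\delta/K)^\beta$ both have the order of the second term in \eqref{rate}. Otherwise both are $O(n^{-1/2})$. Thus \eqref{stab} becomes
\[
\Big|\int um\Big|\lesssim r_{n,K}\big(\sqrt n\,\|Du\|+\sup|u^{(\beta)}|\big).
\]

We conclude by the duality that is standard in optimal recovery (Donoho, 1994). The last inequality makes $(Du,u^{(\beta)})\mapsto\int um$ a well-defined, bounded linear functional on a subspace of $L^2(dt\,dQ)\times C[0,\Lambda(\bar t;1)]$. By the Hahn--Banach theorem it extends to the whole product with the same bound. Its first component is represented by some $w$ with $\|w\|\lesssim\sqrt n\,r_{n,K}$, and its second has norm $O(r_{n,K})$. Subtracting $\int w(t,z)\,dQ(z)$ from $w$ does not increase $\|w\|$ or change $\langle w,Du\rangle$. After this subtraction, $\langle w,Du\rangle=\langle w,u\circ\Lambda\rangle$, which proves the lemma.

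If $K$ is fixed and constants may depend on it, \eqref{stab} follows directly from \eqref{global}. Steps 1 and 3 and the argument for bounded $K$ in Step 2 need only a Lipschitz $\lambda$. The lemma then holds for every $\beta\geq1$. \QED

\paragraph{Proof of Lemma \ref{L2}:}
Let $h\in C^3[0,1]$ satisfy $|h'''|\leq B$ and $|\int_Jh\,dQ|\leq2\rho$ for all intervals $J$. We first show that, for $z$ in the support of $Q$ and $0<b\leq1$,
\begin{equation}\label{interp}
|h(z)|\lesssim\rho/b+Bb^3.
\end{equation}
If $K\leq20/b$, take $J=\{z\}$. Otherwise split an interval of length $b$ in $[0,1]$ that contains $z$ into five equal parts. Each has mass at least $b/5-2/K\geq b/10$, and so contains a point where $|h|\leq20\rho/b$. Quadratic interpolation at such points in the first, third and fifth parts gives \eqref{interp}.

Applying \eqref{interp} to $h=(\pi-\tilde\pi)(t;\cdot)$ with $b=\rho^{1/4}$ gives $|\pi-\tilde\pi|\lesssim\rho^{3/4}$. Next apply it to $h=\int_I(f-\tilde f)(t;\cdot)\,dt$, where $|I|=b\bar t/5$ and $B\lesssim b$. The average of $f-\tilde f$ over every such interval is $O(\rho/b^2+b^3)$. The same interpolation in $t$, with $b=\rho^{1/5}$, gives $|f-\tilde f|\lesssim\rho^{3/5}$. If $\rho=0$, let $b$ tend to zero instead.

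Let $u=v-\tilde v$. Since $v$ is Lipschitz, \eqref{key} now gives
\begin{equation}\label{crude}
u(\tilde\Lambda(t;z))=\log(a/\tilde a)(t)+O(\rho^{3/5}),\qquad z=0,1.
\end{equation}
Define $\gamma$ by $\gamma(\tilde\Lambda(t;1))=\tilde\Lambda(t;0)$. On $[0,\tilde\Lambda(\bar t;1)]$ we have $|u-u\circ\gamma|\lesssim\rho^{3/5}$ and $\gamma(x)\leq\alpha x$ for a constant $\alpha<1$. Since $u$ is Lipschitz and $u(0)=0$, iterating $j$ times yields $|u|\lesssim j\rho^{3/5}+\alpha^j$. Taking $j$ of order $\log(e/\rho)$ gives
\[
|u|\lesssim\rho^{3/5}\log(e/\rho)\lesssim\rho^{1/2}.
\]
By \eqref{crude}, the same bound holds for $\log(a/\tilde a)$. Finally, $u''=O(1)$, so a difference quotient with a step of order $\rho^{1/4}$ gives $|u'|\lesssim\rho^{1/4}$. \QED

\end{document}
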